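# The Spending Constraint Iteration: Fast in Large Markets with Random Budgets, Undecidable in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing an equilibrium of a Fisher market with separable, piecewise-linear concave utilities is PPAD-complete. Devanur and Vazirani proposed attacking this problem by iterating a tractable one: use the current prices to turn quantity limits into spending limits, solve the resulting spending constraint market, and repeat. Vazirani asked whether this iteration converges, and at what speed.

We show that it converges geometrically in large markets with random budgets. An adversary chooses the utilities and the mean budgets. A parameter $U$ limits how short the linear pieces can be, and how uneven the interest in goods and the mean budgets can be. The budgets are then drawn independently from exponential distributions. Suppose there are $n$ goods, $Z$ linear pieces and $N\ge Cn^3U^{23}\log Z$ buyers. Then, except with probability $\exp(-\Omega(N/(n^2U^{23})))$, equilibrium prices are unique, and the iteration comes within $\delta$ of them in $O(U^6\log(nU/\delta))$ rounds from any start. This yields an *exact* equilibrium in expected polynomial time. A uniformly random division of the money is a special case.

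With worst-case budgets the same class of markets remains PPAD-hard. We also construct a single market in which it is undecidable whether the iteration converges from given rational prices.

**Key words:** Fisher market, piecewise-linear concave utilities, spending constraints, average-case complexity, price adjustment, undecidability.

**MSC Classification Codes:** 91B50, 68Q25, 68Q87.

## 1 Introduction

Buyers become satiated, and the simplest utilities that express this are the separable, piecewise-linear concave (SPLC) ones. In these, the rate at which a buyer enjoys a good drops when she reaches certain *quantities*. Vazirani [15] showed that Fisher's model becomes solvable in polynomial time if the rate drops instead at certain *amounts of money*. He called these spending constraint utilities.

At fixed prices the two descriptions are interchangeable. This suggests the scheme with which [15] closes, credited there to Devanur and Vazirani. Guess prices, convert each quantity limit into the money it costs, and compute the equilibrium of the converted market. Use its prices as the next guess. The fixed points of this scheme are exactly the equilibria of the original market. Its convergence and its speed were left open.

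The SPLC problem has since been proved PPAD-complete [4, 16], so fast convergence on every input is not to be expected. This leaves open whether the hard inputs are typical. We show that among large markets they are not, and that the original scheme solves the typical ones.

Fix any SPLC utilities that satisfy the boundedness conditions of Section 2 with parameter $U$. Let the number $N$ of buyers be at least $Cn^3U^{23}\log Z$, where $n$ is the number of goods and $Z$ the number of linear pieces. Theorem 1 implies that, for all but an $\exp(-\Omega(N/(n^2U^{23})))$ fraction of the ways of dividing the money among the buyers, the iteration converges geometrically from every start. No damping is needed, and the rate depends only on $U$. The buyers may all be different, and their utilities are neither random nor perturbed. Theorem 2 turns this into an algorithm that always outputs an exact equilibrium and takes expected polynomial time on these markets.

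For worst-case budgets the answer is as negative as it can be. Theorem 3 gives one fixed market for which no algorithm can decide, from the starting prices, whether the iteration converges.

### 1.1 Comparison with earlier work

Exact equilibria of SPLC markets can be found in polynomial time when the number of goods or of buyers is constant [7, 16]. With $n$ goods, this method takes time $Z^{O(n)}$. The pivoting algorithm of [8] is fast in experiments on random instances. For approximate solutions, one can give each buyer half of her optimal utility in polynomial time [9]. On the other hand, clearing the market to within a small constant with optimal bundles is PPAD-hard [6, 10]. We know of no earlier average-case polynomial bound for exact equilibria of SPLC markets with growing numbers of goods and buyers.

The closest earlier idea is due to Hildenbrand [11]. He proved that a *continuum* of consumers with common preferences and a nonincreasing income density obeys the law of demand in aggregate. That law permits efficient approximation of equilibria; see [5].

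Applying the law of large numbers to his theorem controls a finite market only up to a sampling error. At finer scales, demand is a discontinuous function determined by individual buyers, and that is where an exact equilibrium must be located. We show that the sampling error shrinks in proportion to the distance from equilibrium. We also prove a new inequality, special to the exponential distribution, which allows the iteration to take full steps.

A single spending constraint market is captured by a convex program [2] and is solvable in strongly polynomial time [17]. Our potential function is relative entropy, which also underlies the analysis of proportional response [2, 19].

General piecewise-linear maps can simulate Turing machines [12], as can some learning dynamics in games [1]. The maps arising from our iteration are severely restricted, and we use a two-phase clock in the manner of Branicky [3] to work within the restrictions.

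### 1.2 An application to the adwords market

Spending constraints were proposed in [15] as a bidding language for advertisers. An advertiser whose real limits are numbers of clicks has an obvious way to use this language: she prices her limits at yesterday's rates. If all advertisers do so and the platform clears the market daily, prices follow the iteration studied here.

Under the hypotheses of Theorem 1, these prices approach the equilibrium of the advertisers' true concave utilities. The number of days needed depends only logarithmically on the number of goods. The hypotheses require many more advertisers than goods, so they fit broad categories of inventory better than individual keywords. We do not consider strategic bidding.

### 1.3 Overview of the ideas

A change of prices affects a buyer in two ways. It changes the order in which she buys things, and it changes how far down that order her money lasts. By weak gross substitutability of the converted market, the first effect can only help convergence. We may therefore freeze each buyer's order at its equilibrium value (Section 3).

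The second effect is the source of hardness. An exponential budget is memoryless, so a buyer who is buying good $j$ runs out of money at a rate proportional to $p_j$. As a result, her expected spending on $j$ is proportional to the *probability that she stops at $j$*. Thus the old prices determine the law of a stopping point, and the new prices record only the good at which it falls. Discarding information cannot increase relative entropy. Since the position within a linear piece is discarded, the decrease is strict (Section 4).

With orders frozen, spending is continuous and piecewise affine in the prices, and only $Z^{O(n)}$ combinatorial patterns occur. Hence its *derivative* concentrates uniformly (Section 5). This preserves the contraction at every scale.

## 2 Fisher's model and the iteration

There are $n\ge2$ divisible goods and $N$ buyers. We choose units so that the supply of each good is $K=N/n$. Buyer $i$ has a budget $e_i>0$. Her utility is a sum, over the goods, of nondecreasing, piecewise-linear concave functions.

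A linear piece of positive slope is a *segment*. The segments of all buyers are numbered $1,\dots,Z$. Segment $k$ has a good $j(k)$, a slope or *rate* $v_k>0$, and a *length* $\ell_k\in(0,\infty]$. It is *unbounded* if $\ell_k=\infty$. We assume throughout that every buyer has an unbounded segment, and that every good occurs in an unbounded segment.

An *equilibrium* consists of prices and optimal affordable bundles that exhaust the supply exactly. Under our assumption an equilibrium exists [16], and its prices are positive.

For prices $p>0$, let $P_i(p)$ be the set of spending vectors on the segments of $i$ that satisfy
$$0\le s_k\le \ell_k\,p_{j(k)},\qquad \sum_k s_k=e_i .$$
For prices $q>0$, call $s\in P_i(p)$ *$q$-optimal* if it maximizes $\sum_k v_ks_k/q_{j(k)}$ over $P_i(p)$.

There is a unique $q>0$ for which the buyers have $q$-optimal vectors in the sets $P_i(p)$ that put a total of $Kq_j$ on each good $j$. For rational data, $q$ and these vectors can be computed in polynomial time. These facts are Theorems 1 and 29 of [15]; the convex program of [2] covers real data. Write $T(p)=q$. The *spending constraint iteration* is $p,T(p),T^2(p),\dots$. By definition, $p$ is an equilibrium price vector iff $T(p)=p$.

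Next we describe the random model. Each buyer has a *weight* $\theta_i>0$, and $\sum_i\theta_i=N$. For an integer $U\ge1$, the utilities and weights are *$U$-bounded* if the following hold.

- **(B1)** Every weight is at most $U$, and every segment has length at least $1/U$.
- **(B2)** At least one of these two conditions holds.
  - *Dense interest:* Every buyer has an unbounded segment for every good, and her rates are within a factor $U$ of one another.
  - *Sparse interest:* $U\ge n$, and for every good $j$ there is a set $G_j$ of buyers of total weight at least $N/\sqrt U$. Each member of $G_j$ has an unbounded segment for $j$ whose rate is at least $1/\sqrt U$ times her largest rate.

Condition (B2) serves only to keep prices in a bounded range.

Let $E_1,\dots,E_N$ be independent exponential variables of mean 1, and let $e_i^\circ=\theta_iE_i$. The market has *random budgets* if each $e_i$ is a measurable function of $E_i$ with
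$$(1-1/N)\,e_i^\circ\le e_i\le e_i^\circ .$$
This allows $e_i=e_i^\circ$. It also allows rounding down to $\lceil\log_2N\rceil+1$ or more significant bits.

**Theorem 1** *There are absolute constants $C,c>0$ with the following property. Consider a $U$-bounded market with random budgets and $N\ge Cn^3U^{23}\log Z$. With probability at least $1-\exp(-cN/(n^2U^{23}))$, the equilibrium prices $p^*$ are unique, and for all $p>0$ and $t\ge1$,*
$$\|T^t(p)-p^*\|_2^2\le 32\,nU^4\,(1-cU^{-6})^{t-1}.$$

If $e_i=E_i$, the normalized budget vector is uniform on the simplex. Scaling all budgets and prices by a common factor commutes with $T$. This gives the statement in Section 1 about dividing the money.

**Theorem 2** *There is an algorithm that, given $U$ and a market with rational data of bit length $L$, always outputs an exact equilibrium. Under the hypotheses of Theorem 1, with rational budgets, its running time is at most $W\cdot\mathrm{poly}(L)$ for a random variable $W$ of mean at most 2.*

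**Theorem 3** *There is a fixed SPLC Fisher market with rational data for which the following problem is undecidable: given rational prices $p>0$, does $T^t(p)$ converge?*

We fix the following parameters for Sections 3–7:
$$R=2U,\qquad \gamma=\frac1{10^4U^4},\qquad \kappa=\frac{\gamma}{4R^2},\qquad \eta=\frac{\kappa}{6R^3},\qquad \epsilon=\frac{\eta}{9R^2n}.$$
Thus $\kappa=\Theta(U^{-6})$ and $\epsilon=\Theta(1/(nU^{11}))$. Let $\Omega=[1/R,R]^n$. Norms without a subscript are Euclidean.

## 3 Reduction to fixed shopping lists

We begin with a weighted form of Lemma 2 of [15].

**Lemma 4** *Let $s'$ be $p'$-optimal and $s$ be $q$-optimal in the same set $P_i(p)$. Put $g_j=1-q_j/p'_j$. Then $\sum_k g_{j(k)}(s'_k-s_k)\le0$.*

**Proof:** Suppose $s'_k>s_k$ and $s'_l<s_l$. In $s'$, money can be shifted from $k$ to $l$, so $v_k/p'_{j(k)}\ge v_l/p'_{j(l)}$. In $s$, money can be shifted from $l$ to $k$, so $v_l/q_{j(l)}\ge v_k/q_{j(k)}$. Multiplying these inequalities gives $g_{j(k)}\le g_{j(l)}$.

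Thus every segment that gains money has a value of $g$ no larger than every segment that loses money. The total gain equals the total loss, and the lemma follows. △

A *list* is a finite sequence of *pieces*, each specifying a good and a positive length. The last piece is the only one of infinite length. A buyer *follows* a list at prices $p$ by buying its pieces in order until her budget $e$ runs out. Let $s(p,e)\in\mathbf R^n$ be her spending on the goods. It is continuous in $p$.

The *marginal piece* is the first one at whose end the cumulative cost is at least $e$. Let $J$ be its good, and let $y\in\mathbf R^n$ be the bundle formed by the earlier pieces. Then
$$s(p,e)=Ap+b,\qquad A_{jl}=\big(\mathbf 1[j=l]-\mathbf 1[j=J]\big)y_l,\qquad b_j=\mathbf 1[j=J]\,e. \tag{1}$$
Here $A=A(p,e)$ and $b=b(p,e)$ depend on $p$ only through the marginal piece.

For $p\in\Omega$ we have $\|y\|_1\le Re$. Hence, whenever $\|g\|_\infty,\|d\|_\infty\le1$,
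$$|g^{\mathsf T}Ad|=\Big|\sum_l(g_l-g_J)y_ld_l\Big|\le 2Re. \tag{2}$$
Along a line in price space, each piece is marginal on an interval. Therefore
$$s(p,e)-s(q,e)=\int_0^1A\big(q+t(p-q),e\big)(p-q)\,dt. \tag{3}$$

Given $q>0$ and $\lambda\in\mathbf R^n$, sort each buyer's segments in decreasing lexicographic order of
$$\big(v_k/q_{j(k)},\ \ 2^k-\lambda_{j(k)},\ \ k\big),$$
and stop at the first unbounded segment. The resulting $N$-tuple of lists is a *profile*. The set $\Sigma$ of all profiles does not depend on the budgets.

A family of $H$ affine functions on $\mathbf R^n$ has at most $\sum_{k\le n}2^k\binom Hk\le(2H+1)^n$ sign patterns. A profile is determined by the signs of at most $\binom Z2$ affine functions of $q$, and as many of $\lambda$. Hence $|\Sigma|\le Z^{4n}$.

**Lemma 5** *Let $p^*$ be equilibrium prices. There are lists $L_1,\dots,L_N$, agreeing with some profile for all but at most $n-1$ buyers, with the following property. Let $S(p)=\frac1K\sum_is_i(p,e_i)$, where $i$ follows $L_i$. Then $S(p^*)=p^*$, and for every $p>0$,*
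$$g\cdot\big(T(p)-S(p)\big)\le0,\qquad\text{where } g_j=1-p^*_j/T(p)_j .$$

**Proof:** Let $O_i$ be the polytope of $p^*$-optimal vectors in $P_i(p^*)$. Among the points of $\prod_iO_i$ that clear the market, choose one maximizing $\sum_k2^ks_k$. Apply linear programming duality to the $n$ clearing equations. It gives $\lambda\in\mathbf R^n$ such that each buyer's vector maximizes $\sum_k(2^k-\lambda_{j(k)})s_k$ over $O_i$.

Call a buyer *exceptional* if two of her segments have the same value of $2^k-\lambda_{j(k)}$. Such segments belong to different goods; join these goods by an edge. If $n$ buyers were exceptional, one edge from each would form a multigraph containing a cycle. Summing around the cycle would make a signed sum of distinct powers of 2 vanish. So at most $n-1$ buyers are exceptional.

The chosen spending of any other buyer results from following her list in the profile of $(p^*,\lambda)$. Let $L_i$ be this list. For an exceptional buyer, split each segment into the part she buys and the remainder. List the bought parts first and then the remainders, each in nonincreasing order of $v_k/p^*_{j(k)}$. Omit empty parts, and stop at the first unbounded one. With these lists, $S(p^*)=p^*$.

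Every $L_i$ runs through the buyer's segments in nonincreasing order of $v_k/p^*_{j(k)}$. Following it at prices $p$ therefore gives a $p^*$-optimal vector in $P_i(p)$. Now apply Lemma 4 with $p'=T(p)$ and $q=p^*$, and sum over the buyers. △

## 4 A buyer with an exponential budget

Let $F(r)=r-1-\ln r$, which is nonnegative for $r>0$. Expanding both sides shows that, for $\Lambda,r>0$,
$$(1-1/r)(\Lambda-1)=F(\Lambda)+F(1/r)-F(\Lambda/r). \tag{4}$$
The next lemma is a quantitative data processing inequality, written in a form that is linear in spending.

**Lemma 6** *Fix a list whose pieces have length at least $1/U$, and fix $0<\theta\le U$. Let $m(p)=\mathbf E\,s(p,\theta E)$, where $E$ is exponential with mean 1. Then for all $p,q\in\Omega$ and all $r_1,\dots,r_n>0$,*
$$\sum_j\Big(1-\frac1{r_j}\Big)\big(m_j(p)-m_j(q)\big)\le\sum_jm_j(q)\Big[F\Big(\frac{p_j}{q_j}\Big)+F\Big(\frac1{r_j}\Big)-\gamma(p_j-q_j)^2\Big].$$

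**Proof:** Lay the pieces end to end on $[0,\infty)$. Let $J(t)$ be the good at position $t$, and let $\mathrm{cost}_p(t)=\int_0^tp_{J(u)}\,du$. The position $\tau$ at which the money runs out has density
$$\varphi_p(t)=\frac{p_{J(t)}}{\theta}\,e^{-\mathrm{cost}_p(t)/\theta}.$$
Write $\mathbf P_p$ and $\mathbf E_p$ for probability and expectation under this density, and write $J=J(\tau)$. Position $t$ is bought with probability $e^{-\mathrm{cost}_p(t)/\theta}$. Hence
$$m_j(p)=\int_{J(t)=j}p_j\,e^{-\mathrm{cost}_p(t)/\theta}\,dt=\theta\,\mathbf P_p[J=j]. \tag{5}$$

Let $\Lambda=\varphi_p(\tau)/\varphi_q(\tau)$. By (5) and (4), the left side of the lemma equals
$$\theta\,\mathbf E_q\big[(1-1/r_J)(\Lambda-1)\big]=\theta\,\mathbf E_qF(\Lambda)+\theta\,\mathbf E_qF(1/r_J)-\theta\,\mathbf E_qF(\Lambda/r_J).$$
By (5), the middle term is $\sum_jm_j(q)F(1/r_j)$.

For the first term, observe that $\mathbf E_q\Lambda=1$. Also, the expected quantity of good $j$ bought at prices $q$ is $m_j(q)/q_j$. Therefore
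$$\theta\,\mathbf E_qF(\Lambda)=-\theta\,\mathbf E_q\ln\Lambda=\sum_jm_j(q)\ln\frac{q_j}{p_j}+\sum_j(p_j-q_j)\frac{m_j(q)}{q_j}=\sum_jm_j(q)F\Big(\frac{p_j}{q_j}\Big).$$

It remains to bound the third term. Let $h=\theta/(8U^2)$, which is less than $1/U$. Cut every piece into intervals with lengths in $[h,2h]$. Consider one such interval $I$, with good $j$. On $I$, the density $\varphi_q$ varies by a factor of at most $e^{2hR/\theta}<2$. The quantity $z=\ln(\Lambda/r_j)$ is an affine function of $\tau\in I$, with slope $-(p_j-q_j)/\theta$.

Put
$$z_0=\frac{h|p_j-q_j|}{4\theta}=\frac{|p_j-q_j|}{32U^2}<1.$$
The subset of $I$ on which $|z|<z_0$ has length at most $h/2$. Hence, conditioned on $\tau\in I$, we have $|z|\ge z_0$ with probability at least $1/3$. When this happens, $F(e^z)=e^z-1-z\ge z_0^2/3$. Consequently
$$\mathbf E_q\big[F(\Lambda/r_J)\mid\tau\in I\big]\ge z_0^2/9\ge\gamma(p_j-q_j)^2.$$
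Summing over the intervals and using (5) completes the proof. △

## 5 From expectations to the actual market

From here through Section 7, assume the hypotheses of Theorem 1, with $C$ sufficiently large. The profile in Lemma 5 depends on the budgets, so we need estimates that hold for all profiles at once.

The unit sphere of $\mathbf R^n$ has a $\frac14$-net with at most $9^n$ points. The operator norm of a matrix $M$ is at most twice the maximum of $|g^{\mathsf T}Md|$ over $g,d$ in such a net [18, Chapter 4]. Let $V$ consist of this net, the standard basis, and $\{-1,1\}^n$. Then $|V|\le12^n$.

A *test* is an $N$-tuple $f=(f_1,\dots,f_N)$ of functions of one of the following three kinds. In the first two kinds, $A_i$ and $b_i$ are given by (1) for the lists of a profile, at a point $p\in\Omega$.

- $f_i(e)=g^{\mathsf T}A_i(p,e)d/(2R)$, where $g,d\in V$.
- $f_i(e)=b_i(p,e)_j$, where $j$ is a good.
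- $f_i(e)=e\cdot\mathbf 1[i\in G]$, where $G$ is the set of all buyers or, in the sparse case, one of the sets $G_j$.

By (1) and (2), every test satisfies $|f_i(e)|\le e$. Call the budgets *typical* if $e_i\le\epsilon N/n$ for all $i$, and every test satisfies
$$\Big|\sum_if_i(e_i)-\sum_i\mathbf Ef_i(e_i^\circ)\Big|\le2\epsilon N. \tag{6}$$

**Lemma 7** *The budgets are typical with probability at least $1-\exp(-\epsilon^2N/(64U))$.*

**Proof:** Fix the budgets and a profile. The marginal pieces of all buyers are determined by the signs of at most $Z$ affine functions of $p$. Hence, for fixed budgets, the tests produce at most
$$H=Z^{4n}(2Z+1)^n(144^n+n)+n+1=Z^{O(n)}$$
distinct vectors $(f_i(e_i))_i$.

Let $X=\sup_f|\sum_i(f_i(e_i)-\mathbf Ef_i(e_i))|$. (Marginal pieces are unchanged by a small enough increase of $p$, so rational $p$ suffice and $X$ is measurable.) Let $\xi_i$ be independent random signs, and put $a=\epsilon/(16U)$. The symmetrization inequality [13, Chapter 6] gives the first step below, and a sum over the at most $H$ vectors gives the second:
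$$\mathbf Ee^{aX}\le\mathbf E\exp\Big(2a\sup_f\Big|\sum_i\xi_if_i(e_i)\Big|\Big)\le2H\prod_i\mathbf E\cosh(2ae_i^\circ)=2H\prod_i\frac1{1-4a^2\theta_i^2}.$$
Since $2a\theta_i\le1/8$ and $\sum_i\theta_i^2\le UN$, this is at most $2He^{8a^2UN}$. By Markov's inequality,
$$\mathbf P[X>\epsilon N]\le2H\exp\big(-\epsilon^2N/(32U)\big).$$

Next we account for rounding. If $e_i$ and $e_i^\circ$ give the same marginal piece, or if the test is of the third kind, then $|f_i(e_i)-f_i(e_i^\circ)|\le e_i^\circ/N$. Otherwise the difference is at most $2e_i^\circ$. In that case $\beta_k<e_i^\circ\le(1+2/N)\beta_k$ for some $k$, where $\beta_k$ is the cost of the first $k$ pieces.

By (B1), $x_k=\beta_k/\theta_i\ge k/(2U^3)$. Using $x^2e^{-x}\le3e^{-x/2}$, we get
$$\mathbf E|f_i(e_i)-f_i(e_i^\circ)|\le\frac UN+\frac{8\theta_i}N\sum_kx_k^2e^{-x_k}\le\frac{100U^4}N\le\epsilon .$$
Thus $X\le\epsilon N$ implies (6).

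Finally, some budget exceeds $\epsilon N/n$ with probability at most $Ne^{-\epsilon N/(nU)}$. Since $N\le Z$ and $\epsilon\le1/n$, the total failure probability is at most $Z^{O(n)}\exp(-\epsilon^2N/(32U))$. The lower bound on $N$ gives the lemma. △

**Lemma 8** *For typical budgets, $T(p)\in\Omega$ for all $p>0$. In particular, all equilibrium prices lie in $\Omega$.*

**Proof:** Let $q=T(p)$. By (6), the average price $\frac1N\sum_ie_i$ lies in $[1/2,2]$. If a buyer spends money on segment $k$ and has an unbounded segment $l$, then $v_k/q_{j(k)}\ge v_l/q_{j(l)}$.

In the dense case, since every good is bought, any two prices are within a factor $U$. Hence $q\in\Omega$.

In the sparse case, every price is at most $2n\le R$. By (6), the buyers in $G_j$ have at least $N/(2\sqrt U)$ money. They spend at least a $1/n$ fraction of it on some good $j'$, so $q_{j'}\ge1/(2\sqrt U)$. It follows that $q_j\ge q_{j'}/\sqrt U\ge1/R$. △

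Let $p^*$ and $S$ be as in Lemma 5. Define $\bar S(p)=\frac1K\sum_im_i(p)$, where $m_i$ is the function of Lemma 6 for the weight $\theta_i$ and for $i$'s list in the *profile* of Lemma 5. In these expectations the profile is held fixed.

**Lemma 9** *For typical budgets, $\|\bar S(p^*)-p^*\|_\infty\le\eta$. Moreover, for all $p\in\Omega$,*
$$\big\|\big(S(p)-S(p^*)\big)-\big(\bar S(p)-\bar S(p^*)\big)\big\|\le\eta\,\|p-p^*\|.$$

**Proof:** For $q\in\Omega$, let $\Delta_A(q)$ be $\frac1K\sum_iA_i(q,e_i)$, computed with the lists $L_i$, minus $\frac1K\sum_i\mathbf EA_i(q,e_i^\circ)$, computed with the profile. Define $\Delta_b(q)$ in the same way.

Changing the lists of fewer than $n$ buyers changes $\sum_if_i(e_i)$ by at most $2\epsilon N$. Together with (6), this gives
$$|g^{\mathsf T}\Delta_A(q)d|\le8Rn\epsilon\quad(g,d\in V),\qquad\|\Delta_b(q)\|_\infty\le4n\epsilon .$$

Taking $g,d$ in the net shows that $\Delta_A(q)$ has operator norm at most $16Rn\epsilon\le\eta$. Since $\Omega$ is convex, the second assertion follows from (3).

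Taking $g$ to be a basis vector and $d$ a sign vector shows that each row of $\Delta_A(q)$ has $\ell_1$ norm at most $8Rn\epsilon$. By (1), each coordinate of $S(p^*)-\bar S(p^*)$ is then at most $8R^2n\epsilon+4n\epsilon\le\eta$ in absolute value. Since $S(p^*)=p^*$, the first assertion follows. △

## 6 Convergence and uniqueness of equilibrium prices

Fix typical budgets and any equilibrium prices $p^*$. Our measure of progress is the relative entropy
$$D(p)=\sum_jp^*_j\,F(p_j/p^*_j).$$
From $F(r)=\int_1^r\frac{t-1}t\,dt$ and from (4), we have
$$\frac{(r-1)^2}{2\max(1,r)}\le F(r)\le F(r)+F(1/r)=\frac{(r-1)^2}r .$$
Hence, for $p\in\Omega$,
$$\frac{\|p-p^*\|^2}{2R}\le D(p)\le R\|p-p^*\|^2,\qquad\sum_jp_j^*F(p_j^*/p_j)\le2R^2D(p). \tag{7}$$

**Lemma 10** *For all $p\in\Omega$, $D(T(p))\le(1-\kappa)D(p)$.*

**Proof:** Let $p'=T(p)$, which lies in $\Omega$ by Lemma 8. Write $D=D(p)$, $D'=D(p')$, $d=p-p^*$ and $d'=p'-p^*$. Put
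$$r_j=p'_j/p^*_j,\qquad g_j=1-1/r_j,\qquad B=\sum_jp^*_jF(1/r_j).$$
Then $\|g\|\le R\|d'\|$, and $B\le2R^2D'$ by (7).

We apply in turn (4) with $\Lambda=r_j$, Lemma 5 and Lemma 9:
$$D'+B=g\cdot(p'-p^*)\le g\cdot\big(S(p)-S(p^*)\big)\le g\cdot\big(\bar S(p)-\bar S(p^*)\big)+\eta R\|d\|\|d'\|.$$
By (7), the last term is at most $\eta R^2(D+D')$.

By Lemma 9, $1/(2R)\le\bar S_j(p^*)\le(1+\eta R)p^*_j$. Summing Lemma 6 over the buyers, with $q=p^*$, therefore gives
$$g\cdot\big(\bar S(p)-\bar S(p^*)\big)\le(1+\eta R)(D+B)-\frac{\gamma}{2R}\|d\|^2\le(1+\eta R)(D+B)-2\kappa D .$$
Combining the two displays and cancelling $B$, we get
$$D'\le(1-2\kappa)D+3\eta R^3(D+D')=(1-2\kappa)D+\frac\kappa2(D+D').$$
Thus $(1-\kappa/2)D'\le(1-3\kappa/2)D$, which implies the lemma. △

**Proof of Theorem 1:** By Lemma 7, the budgets are typical with the stated probability. Any equilibrium price vector $q$ lies in $\Omega$ and satisfies $T(q)=q$. Lemma 10 then forces $D(q)=0$, so $q=p^*$.

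For arbitrary $p>0$ we have $T(p)\in\Omega$, so $D(T(p))\le nR^3$ by (7). Lemma 10 and (7) now give $\|T^t(p)-p^*\|^2\le2nR^4(1-\kappa)^{t-1}$. △

## 7 Establishing expected polynomial running time

We use two facts from [7, 16]. First, a market with rational data has an equilibrium whose prices are rational, with denominators at most $2^{b}$, where $b$ is a known polynomial in $L$.

Second, an equilibrium can be found in time $Z^{O(n)}\mathrm{poly}(L)$. One enumerates the possible weak orders of the segments by $v_k/p_{j(k)}$, and then the possible places where the buyers' money runs out. Both are cells of hyperplane arrangements in $\mathbf R^n$. Within a cell, the equilibrium conditions form a linear program.

**Proof of Theorem 2:** Start at the all-ones vector. In each round, apply $T$, round each price to within $\zeta$, and clip it to $[1/R,R]$. The rounding keeps bit lengths bounded, so each round takes time polynomial in $L$ and $\log(1/\zeta)$.

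Suppose the budgets are typical. On $\Omega$ we have $|\partial D/\partial p_j|\le R^2$. Hence Lemma 10 shows that after $t$ rounds
$$D\le(1-\kappa)^tnR^3+nR^2\zeta/\kappa .$$
Choose $\log(1/\zeta)=O(b+\log(nU))$ and $t=O(U^6(b+\log(nU)))$ so that, by (7), each price is at distance less than $2^{-2b-1}$ from $p_j^*$. Since $U\le N$, this is a polynomial number of rounds.

Equilibrium prices are unique, so $p^*$ has denominators at most $2^b$, and continued fractions recover it exactly. One more evaluation of $T$ verifies that $T(p^*)=p^*$ and supplies the allocations.

If recovery or verification fails, run the enumeration. This happens only for atypical budgets, which have probability at most $\exp(-cCn\log Z)$. For large enough $C$, this outweighs the factor $Z^{O(n)}$. △

## 8 Worst-case budgets

In this section every good has unit supply, and the notation is local.

There is an obstacle to computing with $T$. A buyer reacts to the old price of a good only by buying that good, and doing so feeds the old price into the new one. We therefore work with maps that are close to diagonal.

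Call the coordinates of $z\in\mathbf R^m$ *registers*, and write $x^+=\max(x,0)$. A *gate* adds $w(z)^+$ or $-w(z)^+$ to one register, where $w$ is a rational linear form. Its *size* is the sum of the absolute values of the coefficients of $w$. A *network* $\Phi:\mathbf R^m\to\mathbf R^m$ is a finite sum of gates, and its size is the sum of their sizes. Rational linear maps are networks, because $w=w^+-(-w)^+$.

We use a good $0$, and two goods $j_+,j_-$ for each register $j$. Let $\pi(z)$ be the price vector that gives good $0$ the price 1, and gives $j_\pm$ the price $1\pm z_j$.

**Lemma 11** *Let $\Phi$ be a network of size less than $1/4$, and let $\lambda_j\in\{1/4,1\}$ for each $j$. There is a market with rational data such that, for all $z$ in a neighborhood of $0$,*
$$T(\pi(z))=\pi(z'),\qquad\text{where }z'_j=\lambda_jz_j+\Phi_j(z).$$

**Proof:** By adding gates with $w=0$, we may assume that each register has gates of both signs. We describe each buyer by a list, and suppose for now that she follows it at prices $\pi(z)$.

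Fix a small rational $\alpha>0$. For a linear form $w$, define a bundle $y^w$ as follows. Take $|w_j|$ units of $j_-$ if $w_j>0$, and of $j_+$ if $w_j<0$. Then add $\alpha$ units of every good. The cost of this bundle is $\pi(z)\cdot y^w=\|y^w\|_1-w(z)$.

A *$(w,a,b)$-buyer* has budget $\|y^w\|_1$. Her list consists of the bundle $y^w$, with good $a$ last, followed by an unbounded piece of good $b$. For small $z$ she pays for $y^w$, with two corrections. She spends $w(z)^+$ more on $b$, and $(-w(z))^+$ less on $a$.

For a gate adding $w^+$ to register $j$, introduce a $(w,0,j_+)$-buyer and a $(-w,j_-,0)$-buyer. Their corrections add $w^+$ to $j_+$, subtract $w^+$ from $j_-$, and cancel on good $0$. For a gate of the opposite sign, exchange $j_+$ and $j_-$.

Altogether these bundles contain the same amount $Y_j$ of $j_+$ as of $j_-$, and an amount $Y_0$ of good $0$. For small $\alpha$, all these amounts are below $1/4$. We complete the market with the following buyers.

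- For each $j$, there is a buyer with budget $2(\lambda_j-Y_j)$. Her list has $\lambda_j-Y_j$ units of each of $j_+$ and $j_-$, followed by an unbounded piece of good $0$. The first two pieces cost exactly her budget.
- For each $j$ with $\lambda_j<1$, there are two buyers with budget $1-\lambda_j$. One wants only $j_+$ and the other only $j_-$.
- There is a buyer with budget $1-Y_0$ who wants only good $0$.

The money spent on $j_\pm$ is now $1\pm(\lambda_jz_j+\Phi_j(z))$, and the money spent on good $0$ is 1. Every good occurs in an unbounded piece.

Give the pieces of each list the rates $4^{-1},4^{-2},\dots$, in order. This defines SPLC utilities. For small $z$, all prices in $\pi(z')$ lie in $[1/2,3/2]$, so following the lists is $\pi(z')$-optimal. Hence $T(\pi(z))=\pi(z')$. △

**Proof of Theorem 3:** There is a fixed counter machine whose halting, given the initial counter values, is undecidable [14]. Its counters hold nonnegative integers. Each transition $\tau$ has a source state, a target state, and changes $\Delta_{\tau i}\in\{-1,0,1\}$ to the counters. It may also have a guard, which requires one counter to be zero or to be positive. No transition leaves the halting state $h$. In every other state exactly one transition is enabled.

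We first simulate the machine by simultaneous updates of the form "identity plus network". The registers are arranged in levels. Level 0 has one register $u$, which stays equal to 1.

*The clock.* Let $M$ be a large integer. Let $Q$ be a rational rotation of the plane through an angle very close to $\pi/M$; rational rotations are dense among all rotations. Put $x_t=Q^t(1,0)$ for $0\le t<2M$. Let $\beta<1$ be the largest inner product between two of these points with different indices.

Level 1 holds $x\in\mathbf R^2$, initially $x_0$. Level 2 holds $\psi$, initially 0. The function $\chi_t=(x_t\cdot x-\beta u)^+/(1-\beta)$ equals 1 at $x_t$ and 0 at the other points. The updates are
$$x\leftarrow Qx+(x_0-Qx_{2M-1})\chi_{2M-1},\qquad\psi\leftarrow\psi+\chi_{M-1}-\chi_{2M-1}.$$
Thus $x$ has period $2M$. The signal $\psi$ is 0 in the first half of each period and 1 in the second half. Write $\bar\psi=u-\psi$.

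*The machine.* Level 3 has a register $s_q$ for each state, $f_\tau$ for each transition, and $a_i$ for each counter. Initially $s$ is the indicator of the starting state, $f=0$, and $a$ holds the input. Let
$$\mathrm{sat}(y)=(3y-u)^+-(3y-2u)^+ .$$
This is 0 for $y\le1/3$ and 1 for $y\ge2/3$.

For a transition $\tau$ with source $q$, let $H_\tau=\mathrm{sat}(f_\tau-\bar\psi)$ and
$$G_\tau=\begin{cases}\mathrm{sat}(s_q-\psi)&\text{if }\tau\text{ has no guard},\\ \mathrm{sat}(s_q-a_i-\psi)&\text{if its guard is }a_i=0,\\ \mathrm{sat}(s_q-\psi)-\mathrm{sat}(s_q-a_i-\psi)&\text{if its guard is }a_i>0.\end{cases}$$
The updates are
$$\begin{aligned}f_\tau&\leftarrow f_\tau+\tfrac3M\big(G_\tau-(f_\tau-\psi)^+\big),\\ s_q&\leftarrow s_q+\tfrac3M\Big(\sum_{\tau\text{ with target }q}H_\tau-(s_q-\bar\psi)^+\Big),\\ a_i&\leftarrow a_i+\tfrac1M\sum_\tau\Delta_{\tau i}H_\tau .\end{aligned}$$

We claim that three things hold at the start of each period: all $s_q$ and $f_\tau$ lie in $[0,1]$, each coordinate of $s$ is within $1/3$ of the indicator of the current state, and $a$ holds the counters exactly.

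In the first half of a period, $s$ and $a$ do not move, and $G$ is the indicator of the enabled transition. The distance from $f_\tau$ to $G_\tau$ shrinks by the factor $(1-3/M)^M<1/3$. In the second half, $f$ does not move, and $H$ is the same indicator. So $s$ comes within $1/3$ of the indicator of the next state, and each counter changes by exactly $\Delta_{\tau i}$. This proves the claim. After state $h$ the same argument applies, with the zero vector in place of the indicators.

Consequently $\mathrm{sat}(s_h-\psi)$ equals 1 for $M$ consecutive steps if the machine halts. It is 0 at all other times.

*From halting to divergence.* Multiply the right side of every update above by $1/4$, including the update $u\leftarrow u$. Multiply the initial values by a rational $\delta>0$. All updates are positively homogeneous, so at time $t$ each register holds $\delta4^{-t}$ times its former value. The former values grow at most linearly in $t$, so these registers tend to 0.

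Add level 4, which holds $k\in\mathbf R^2$, initially 0, with the update
$$k\leftarrow Qk+\mathrm{sat}(s_h-\psi)\,(1,0).$$
If the machine never halts, then $k$ stays 0, and the whole system converges.

If it halts, $k$ receives $M$ consecutive increments of norm $\delta4^{-t}$. The first is larger than the sum of the others. Hence $k$ is nonzero after the last increment. It is then rotated by $Q\ne I$ forever, and the system does not converge.

*Realization as a market.* The system has the form required by Lemma 11, with $\lambda_j=1/4$ on levels 0–3 and $\lambda_j=1$ on level 4. It remains to make its size less than $1/4$.

Each gate reads only registers at or below the level it writes. The coefficients with which gates read their own level have total absolute value $O(1/M)$. Here we use that the correction $(x_0-Qx_{2M-1})/(1-\beta)$ tends to 0 as the angle of $Q$ tends to $\pi/M$. Fix $M$, and then $Q$, so that this total is below $1/8$.

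Now rescale the registers of level $l$ by $\rho^l$, for a small rational $\rho>0$. Coefficients within a level are unchanged, and all others are multiplied by a positive power of $\rho$. So the size drops below $1/4$.

Lemma 11 gives a market that does not depend on the input. From the input we can compute a $\delta$ that keeps the entire orbit in the neighborhood given by the lemma. The iteration started at the corresponding prices converges iff the machine does not halt. △

**Remark 12** *Largeness alone helps neither the iteration nor any other algorithm.* Replace each buyer by $k$ copies and multiply the supplies by $k$. This leaves $T$, and hence the equilibrium prices, unchanged. Take the weights proportional to the budgets and normalize as in Section 2. The parameter $U$ does not depend on $k$.

The market of Theorem 3 can therefore be made $U$-bounded with $N\ge Cn^3U^{23}\log Z$. The same holds for the PPAD-hard markets of [10], with $U$ and $k$ polynomial in their size. In those markets every good occurs in an unbounded segment, and all budgets, rates and finite lengths lie between two positive constants.

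## 9 Open Problems

Theorem 1 needs about $n^2$ buyers per good, and we have not tried to optimize its dependence on $U$. Is a polylogarithmic number of buyers per good enough when $U$ is constant? Can an exact equilibrium be found in expected polynomial time, by any method, with no lower bound on the number of buyers?

The exponential distribution enters through identity (5). It is a large perturbation of the weights, and our theorems say nothing about small perturbations. Hildenbrand's theorem suggests that a damped iteration should converge for other strictly decreasing densities. It would be interesting to determine exactly which budget distributions make all bounded SPLC utilities tractable in large markets.

Finally, in the exchange model of Arrow and Debreu, incomes move with prices and the argument of Section 4 does not apply. Is there a natural distribution on endowments that plays the role of exponential budgets there?
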